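# Multicriteria Games and Vector Quasi-Variational Inequalities: Approximate Equilibria and Well-Posedness

Claude

*Autonomous unpublished manuscript*

We compare the well-posedness of a convex multicriteria game with that of its Weak Vector Quasi-Variational Inequality. The costs are Lipschitz and continuously differentiable in the player's own strategy, the strategy sets are bounded, and the constraints are uniformly continuous. Suppose that the costs are semiconcave in the rivals' strategies, and that the players with noncompact strategy sets act in reflexive spaces and form a monotone subgame. We prove a variational principle of Ekeland type for such games and deduce that the two notions of well-posedness are equivalent. Neither semiconcavity nor monotonicity can be omitted: in Hilbert spaces the equivalence fails for a strongly monotone game, and for a convex-concave zero-sum game with two criteria. For monotone games with costs concave in the rivals' strategies, an $\varepsilon$-equilibrium solves the Minty inequality with error $O(1/\log(1/\varepsilon))$, and this order is optimal.

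*Keywords:* Multicriteria game, vector quasi-variational inequality, well-posedness, approximate equilibrium, variational principle, semiconcavity, monotonicity

## 1. Introduction

Games with vector payoffs go back to L. S. Shapley [20]. Tikhonov well-posedness has been studied for saddle points in [6], for Nash equilibria in [12] and [15], and for multicriteria games in [16].

M. B. Lignola and J. Morgan [13] defined well-posedness for Vector Quasi-Variational Inequalities; see [17] for later variants. Their motivation was that such an inequality can describe the equilibria of a multicriteria game. They left for a later study the comparison between the two notions of well-posedness, including the case where coercivity replaces compactness. We know of no published answer.

By convexity, a well-posed game has a well-posed inequality. The converse is the real question. For one player with one criterion, it goes back to R. Lucchetti and F. Patrone [14]. It rests on the principles of Brøndsted–Rockafellar [1] and Ekeland [8]: near an approximate minimizer there is an approximately stationary point. With several players, these principles correct each strategy against the *old* strategies of the rivals, and the corrections can destroy one another.

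Two familiar situations avoid this difficulty. If the derivatives are uniformly continuous, no correction is needed. If the costs are scalar, concave in the rivals' strategies and have a convex sum, as in zero-sum games, the Nikaido–Isoda function is convex-concave [10], [11]. Approximate equilibria are then approximate Minty solutions, and the Brøndsted–Rockafellar property of monotone operators [4] applies. With two criteria this argument is lost even for zero-sum games, because the players may weight the criteria differently.

We consider convex games with Lipschitz costs and bounded strategy sets, and obtain the following results.

- **A variational principle for games** (Theorem 3.2). Let the costs be semiconcave in the rivals' strategies and the constraints be uniformly continuous. Let the players with noncompact strategy sets act in reflexive spaces and form a monotone subgame. Then every approximate equilibrium is close to an approximate solution of the inequality, so the two notions of well-posedness coincide. The estimate does not involve the modulus of continuity of the derivatives.
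- **The optimal rate** (Theorem 3.4). For monotone games with costs concave in the rivals' strategies, the worst Minty error of an $\varepsilon$-equilibrium is of exact order $1/\log(1/\varepsilon)$.
- **The limits of the equivalence** (Section 4). It fails without semiconcavity, even for a strongly monotone operator. It fails without monotonicity for a zero-sum game with two criteria on Hilbert balls. By contrast, it holds for zero-sum games in reflexive spaces if there is one criterion or one compact strategy set.

Unbounded strategy sets are treated only in Proposition 3.5, for strongly monotone operators with linear growth. We do not discuss whether reflexivity is necessary.

Section 2 fixes the problems and collects some elementary facts. Section 3 contains the positive results and Section 4 the counterexamples.

## 2. Background and Preliminaries

There are $N$ players. Player $i$ chooses $u_i$ in a subset $K_i$ of a Banach space $E_i$ and minimizes the criteria $f_{i1},\dots,f_{im_i}$, which are defined on $K=\prod K_i$. The product $E=\prod E_i$ carries the maximum norm, and $u_{-i}$ denotes the strategies of the rivals of $i$. The admissible deviations from $u$ form a set $S_i(u)\subseteq K_i$, and $S(u)=\prod S_i(u)$.

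Except in Proposition 3.5, we assume that:

(H1) the sets $K_i$ and $S_i(u)$ are nonempty, bounded, closed and convex;

(H2) for some $L\ge1$, each $f_{ik}$ is $L$-Lipschitz on $K$ and convex in $u_i$, and its directional derivatives in $u_i$ are given by a norm continuous map $a_{ik}:K\to E_i^*$ with $\|a_{ik}\|\le L$.

**Definition 2.1.** Let $\varepsilon\ge0$. A point $u\in K$ is an *$\varepsilon$-equilibrium* if $d(u,S(u))\le\varepsilon$ and
$$\min_k\,[f_{ik}(u)-f_{ik}(v_i,u_{-i})]\le\varepsilon\qquad\forall\, i,\ \forall\, v_i\in S_i(u).$$
The set of these points is denoted by $NE_\varepsilon$. The elements of $NE_0$ are the weak Pareto equilibria.

Let $Z=\mathbb R^{m_1\cdots m_N}$, with the maximum norm and the nonnegative orthant $C$. The operator of the game, $A:K\to L(E,Z)$, is
$$\langle Au,h\rangle=\Big(\sum_i\langle a_{ik_i}(u),h_i\rangle\Big)_{(k_1,\dots,k_N)}.$$
Two of the problems of [13] are associated with it. Both ask for a point $u\in S(u)$:

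- the *Weak Vector Quasi-Variational Inequality*
$$(WVQ)\qquad \langle Au,v-u\rangle\notin-\operatorname{int}C\quad\forall\, v\in S(u);$$
- its *linearized*, or Minty, form
$$(WVL)\qquad \langle Av,v-u\rangle\notin-\operatorname{int}C\quad\forall\, v\in S(u).$$

**Definition 2.2.** For $t\ge0$, $WQ_t$ is the set of $u\in K$ such that $d(u,S(u))\le t$ and
$$\sum_i\min_k\langle a_{ik}(u),u_i-v_i\rangle\le t\qquad\forall\, v\in S(u).$$
The set $WL_t$ is obtained by writing $a_{ik}(v)$ in place of $a_{ik}(u)$.

These are the approximate solution sets of [13] for the tolerance $(t,\dots,t)\in C$. Other tolerances in $C$ lead to the same approximating sequences.

**Definition 2.3.** A sequence $(u^n)$ is *approximating* for the game if $u^n\in NE_{\varepsilon_n}$ with $\varepsilon_n\to0$. The game is *well-posed* if $NE_0\ne\emptyset$ and every approximating sequence has a subsequence converging to a point of $NE_0$. The same definition, with $WQ_t$ or $WL_t$, applies to (WVQ) and (WVL).

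We compare only the weak notions, since in the Pareto versions even the exact solutions differ. For one player with costs $u^2$ and $(u-1)^2$ on $[-1,2]$, the efficient set is $[0,1]$, while the Pareto solutions of the inequality form $]0,1[$.

**Proposition 2.4.** *One has $NE_0=WQ_0$ and $WQ_t\subseteq NE_{(1+2NL)t}$. Hence (WVQ) is well-posed whenever the game is.*

**Proof.** Let $u\in WQ_t$ and $v_i\in S_i(u)$. For $l\ne i$, choose $v_l\in S_l(u)$ with $\|v_l-u_l\|\le2t$. Then
$$\min_k\langle a_{ik}(u),u_i-v_i\rangle\le(1+2NL)t,$$
and the inclusion follows by convexity.

If $u\in S(u)$ and $u\notin WQ_0$, then $\min_k\langle a_{ik}(u),u_i-v_i\rangle>0$ for some $i$ and some $v_i\in S_i(u)$. A short step towards $v_i$ lowers all the criteria of player $i$, so $u\notin NE_0$. ∎

**Definition 2.5.** The costs are *semiconcave in the rivals' strategies* if there is a nondecreasing function $\omega\ge0$, with $\omega(0+)=0$, such that
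$$f_{ik}(u_i,(1-t)p+tq)\ge(1-t)f_{ik}(u_i,p)+tf_{ik}(u_i,q)-t(1-t)\|p-q\|\,\omega(\|p-q\|)$$
for all $i$, $k$, $u_i$, all profiles $p,q$ of the rivals and all $t\in[0,1]$.

The operator $A$ is *monotone on a set $I$ of players* if $\langle Au-Av,u-v\rangle\in C$ whenever $u_l=v_l$ for all $l\notin I$.

The first condition (see [5]) holds for costs concave in $u_{-i}$, for costs with a uniformly continuous derivative in $u_{-i}$, and for sums of the two. The second is a vector form of the monotonicity used by J. B. Rosen [19]. It is automatic if $I$ has at most one element.

We shall use three classical results.

(R1) If convex real functions $\varphi_1,\dots,\varphi_m$ on a convex set are never all negative at the same point, then some convex combination of them is nonnegative on that set [9].

(R2) Let $Y$ be a nonempty closed convex subset of a Banach space $X$, and let $T:Y\to X^*$ be norm continuous. There is $y\in Y$ with $\langle Ty,w-y\rangle\ge0$ for all $w\in Y$ in each of these cases [2], [3]: $Y$ is compact; $X$ is reflexive, $T$ is monotone and $Y$ is bounded; $X$ is reflexive and $T$ is strongly monotone.

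(R3) A reflexive space can be renormed so that it and its dual are locally uniformly convex (see [7]). The duality map $J$ is then single-valued, continuous, monotone and bounded on bounded sets, and $\langle Jx_n-Jx,x_n-x\rangle\to0$ implies $x_n\to x$.

Given probability vectors $\xi_i=(\xi_{ik})_k$, called *weights*, put
$$g_i=\sum_k\xi_{ik}f_{ik},\qquad b_i=\sum_k\xi_{ik}a_{ik}.$$
The scalar game $(g_i)$ inherits (H2) and semiconcavity. It also inherits monotonicity on $I$, as one sees by averaging the components of $A$ with the coefficients $\prod_i\xi_{ik_i}$.

**Lemma 2.6.** *Let $\varepsilon>0$ and $u\in NE_\varepsilon$. There are weights and a point $\bar u\in S(u)$, with $\|u-\bar u\|\le2\varepsilon$, such that*
$$g_i(v_i,\bar u_{-i})\ge g_i(\bar u)-(1+4L)\varepsilon\qquad\forall\, i,\ \forall\, v_i\in S_i(u).$$

**Proof.** Apply (R1) on $S_i(u)$ to the functions $f_{ik}(\cdot,u_{-i})-f_{ik}(u)+\varepsilon$. Replacing $u$ by $\bar u$ then changes each of the two costs by at most $2L\varepsilon$. ∎

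## 3. Well-posed Multicriteria Games

Directional derivatives of a convex-concave function split into a sum of partial ones [18, Theorem 35.6]. The next lemma, and the first two steps of the proof that follows it, are quantitative counterparts of this fact. A player who has no profitable deviation at $z$ may have a steep descent direction at nearby points, but not at most scales.

**Lemma 3.1.** *Let the costs be semiconcave in the rivals' strategies and fix weights. Let $z,z+h\in K$, $\|h\|\le\rho$ and $0<\sigma<1$. Assume that, for every $i$ in a set $I$ of players,*
$$g_i(z_i+sh_i,z_{-i})\ge g_i(z)-\sigma\rho\qquad\forall\, s\in[0,1].$$
*Then there is $r\in[\sigma,\sqrt\sigma]$ such that*
$$\sum_{i\in I}\langle b_i(z+rh),h_i\rangle\ge-N\rho\Big(\frac{4L+2}{\log(1/\sigma)}+\omega(\rho\sqrt\sigma)\Big).\tag{1}$$
*If moreover $h_l=0$ for $l\notin I$ and $A$ is monotone on $I$, then (1) holds with $r=1$.*

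**Proof.** Fix $i\in I$ and put
$$G(s,t)=g_i(z_i+sh_i,z_{-i}+th_{-i})-g_i(z),\qquad\psi(r)=G(r,r),\qquad\bar\omega=\omega(\rho\sqrt\sigma).$$
The function $\psi$ is Lipschitz and $|\psi(r)|\le L\rho r$. For $0<r<r+t\le\sqrt\sigma$, semiconcavity at the points $0,r,r+t$ of the second variable gives
$$G(r+t,r+t)-G(r+t,r)\le\frac tr\,[G(r+t,r)-G(r+t,0)]+t\rho\bar\omega.$$
Add $G(r+t,r)-G(r,r)$ to both sides, divide by $t$ and let $t\downarrow0$. Since $G(r,0)\ge-\sigma\rho$, for almost every $r\in\,]0,\sqrt\sigma[$ we get
$$\psi'(r)\le\langle b_i(z+rh),h_i\rangle+\frac{\psi(r)+\sigma\rho}{r}+\rho\bar\omega.$$
Equivalently,
$$\Big(\frac{\psi(r)}r\Big)'\le\frac{\langle b_i(z+rh),h_i\rangle+\rho\bar\omega}{r}+\frac{\sigma\rho}{r^2}.$$
Integration yields
$$\int_\sigma^{\sqrt\sigma}\big(\langle b_i(z+rh),h_i\rangle+\rho\bar\omega\big)\frac{dr}r\ge-(2L+1)\rho.$$
The measure $dr/r$ has mass $\frac12\log(1/\sigma)$ on this interval. Summing over $I$ and using the mean value theorem gives (1). Under the additional assumptions, the left side of (1) is nondecreasing in $r$. ∎

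**Theorem 3.2.** *Suppose that:*

*i) the costs are semiconcave in the rivals' strategies;*

*ii) there is a set $I$ of players such that $K_i$ is compact for $i\notin I$, $E_i$ is reflexive for $i\in I$, and $A$ is monotone on $I$;*

*iii) $S$ is uniformly continuous for the Hausdorff distance.*

*Then, for every $\eta>0$, there is $\varepsilon>0$ such that each point of $NE_\varepsilon$ lies within distance $\eta$ of a point of $WQ_\eta$. Consequently, the game is well-posed if and only if (WVQ) is well-posed.*

The number $\varepsilon$ depends only on $\eta$, $N$, $L$, $\omega$, the diameter of $K$, the modulus of continuity of $S$ and the covering numbers of $\prod_{i\notin I}K_i$.

**Proof.** After rescaling the norms, we may assume $\operatorname{diam}K\le1$. Fix $0<\tau<1/(6L)$, and cover $\prod_{i\notin I}K_i$ by $M$ sets of diameter at most $\tau^2$. Choose $r_0\in\,]0,\tau]$, an integer $n$ and $\varepsilon>0$ such that
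$$NM\omega(r_0)\le\tau^2,\qquad n\ge2LNM/\tau^2,\qquad\varepsilon':=(1+4L)\varepsilon\le r_0\tau^{n+2}.$$

Let $u\in NE_\varepsilon$. Take the weights and the point $\bar u$ of Lemma 2.6, and translate so that $\bar u=0$. Put
$$H_i=S_i(u),\qquad X=\prod_{i\in I}H_i,\qquad Y=\prod_{i\notin I}H_i.$$
These convex sets contain $0$ and lie in the unit balls, and $Y$ is compact. Moreover,
$$g_i(v_i,0)\ge g_i(0)-\varepsilon'\qquad\forall\, v_i\in H_i.\tag{2}$$

*Step 1: choice of a scale.* For $y\in Y$, let $y^{(i)}$ be the profile of the rivals of $i$ in which a rival $l\notin I$ plays $y_l$ and a rival in $I$ plays $0$. For $0<r\le1$, define
$$Q_i(y,r)=\frac{g_i(0,ry^{(i)})-g_i(0)}r,\qquad\Delta_i(y,r)=Q_i(y,\tau r)-Q_i(y,r)+\omega(r).$$
The function $Q_i$ is bounded by $L$ in absolute value and is $L$-Lipschitz in $y$. By semiconcavity, $\Delta_i\ge0$.

Take a $\tau^2$-net of $Y$ with at most $M$ points. Sum $\Delta_i(y,r)$ over the players, over this net and over $r=r_0\tau^j$, $0\le j<n$. The sum telescopes in $j$, so it is at most
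$$NM(2L+n\omega(r_0))\le2n\tau^2.$$
Hence, for one of these values of $r$, all the terms are at most $2\tau^2$. For this $r$,
$$\Delta_i(y,r)\le4L\tau^2\qquad\forall\, i,\ \forall\, y\in Y.$$
Put $\delta=\tau r$. Then $\delta\le\tau$ and $\varepsilon'\le\tau^2\delta$.

*Step 2: an inequality on a small box.* Let $v_i\in H_i$ and $y\in Y$. Semiconcavity, (2) and the Lipschitz condition give
$$\begin{aligned}g_i(v_i,\delta y^{(i)})&\ge(1-\tau)g_i(v_i,0)+\tau g_i(v_i,ry^{(i)})-\delta\omega(r)\\&\ge g_i(0)+\delta Q_i(y,r)-\delta\omega(r)-\varepsilon'-\tau L\|v_i\|\\&=g_i(0,\delta y^{(i)})-\delta\Delta_i(y,r)-\varepsilon'-\tau L\|v_i\|.\end{aligned}$$
Therefore
$$g_i(v_i,\delta y^{(i)})\ge g_i(0,\delta y^{(i)})-5L\tau^2\delta-\tau L\|v_i\|.\tag{3}$$

We give the two groups of players different scales. Let $\delta_i=\tau\delta$ for $i\in I$ and $\delta_i=\delta$ for $i\notin I$. Consider any point
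$$z=(x,y)\in(\tau\delta X)\times(\delta Y).$$

Let $i\notin I$. Replacing $x$ by $0$ changes $g_i$ by at most $L\tau\delta$. So convexity and (3) imply
$$\langle b_i(z),z_i\rangle\ge g_i(z)-g_i(0,z_{-i})\ge-8L\tau\delta.$$

For the players in $I$, (3) shows that Lemma 3.1 applies at the point $(0,y)$, with $h=(x,0)$, $\rho=\tau\delta$ and $\sigma=6L\tau$. We use it with $r=1$. Combining the two estimates, every $z$ in the box satisfies
$$\sum_i\delta_i^{-1}\langle b_i(z),z_i\rangle\ge-\kappa(\tau),\qquad\kappa(\tau)=N\Big(8L\tau+\frac{4L+2}{\log(1/(6L\tau))}+\omega(\tau)\Big).\tag{4}$$

*Step 3: a simultaneous correction.* Let $J$ be the duality map given by (R3) on $\prod_{i\in I}E_i$. Put $B(x,y)=(b_i(x,y))_{i\in I}$ and fix $\gamma>0$. For each $y\in\delta Y$, (R2) provides $x(y)\in\tau\delta X$ with
$$\langle B(x(y),y)+\gamma Jx(y),w-x(y)\rangle\ge0\qquad\forall\, w\in\tau\delta X.$$
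Write $x=x(y)$ and $x'=x(y')$. Adding the two inequalities and using the monotonicity of $B(\cdot,y')$, we find
$$\gamma\langle Jx'-Jx,x'-x\rangle\le\langle B(x,y)-B(x,y'),x'-x\rangle.$$
By (H2) and (R3), the map $y\mapsto x(y)$ is norm continuous.

Now apply (R2) on the compact set $\delta Y$ to the map $y\mapsto(b_i(x(y),y))_{i\notin I}$. Let $y$ be a solution and put $z=(x(y),y)$. If $\gamma$ was chosen small enough, then
$$\sum_i\delta_i^{-1}\langle b_i(z),\delta_iv_i-z_i\rangle\ge-\tau\qquad\forall\, v\in S(u).$$
By (4), $\sum_i\langle b_i(z),v_i\rangle\ge-\kappa(\tau)-\tau$. Since $\|z\|\le\tau$,
$$\sum_i\langle b_i(z),z_i-v_i\rangle\le\kappa(\tau)+(1+NL)\tau\qquad\forall\, v\in S(u).\tag{5}$$

*Step 4: conclusion.* We have $z\in S(u)$ and $\|z-u\|\le3\tau$. By iii), the Hausdorff distance between $S(z)$ and $S(u)$ is at most a number $\zeta(\tau)$, independent of $u$, which tends to $0$ with $\tau$. Thus $d(z,S(z))\le\zeta(\tau)$, and (5) holds for $v\in S(z)$ with the additional error $NL\zeta(\tau)$. A minimum over $k$ does not exceed a weighted average. So, for small $\tau$, we have $z\in WQ_\eta$ and $\|z-u\|\le\eta$.

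It follows that, for every approximating sequence $(u^n)$ of the game, there is an approximating sequence $(z^n)$ of (WVQ) with $\|u^n-z^n\|\to0$. Proposition 2.4 completes the proof. ∎

**Corollary 3.3.** *Consider a two-person zero-sum game, that is, $f_{2k}=-f_{1k}$ for every $k$. Let the spaces be reflexive and $S$ be uniformly continuous. If there is only one criterion, or if one strategy set is compact, then the game is well-posed if and only if (WVQ) is well-posed.*

**Proof.** By (H2), the costs are concave in the rival's strategy. In the first case $A$ is the monotone operator of a convex-concave function, and we take $I=\{1,2\}$. In the second case we let $I$ consist of the other player. ∎

For monotone games there is an explicit estimate, valid in all Banach spaces and without any continuity of $S$.

**Theorem 3.4.** *Let $\operatorname{diam}K\le1$. Let the costs be semiconcave in the rivals' strategies, and let $A$ be monotone on the set of all players. If $0<\sigma:=(1+4L)\varepsilon<1$, then*
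$$NE_\varepsilon\subseteq WL_t,\qquad t=N\Big(\frac{4L+2}{\log(1/\sigma)}+\omega(\sqrt\sigma)+2L\varepsilon\Big).$$
*In particular, the game is well-posed whenever (WVL) is.*

*The logarithmic order is optimal. For each $\varepsilon\in\,]0,1[$ there is a monotone two-person game on $[0,1]^2$, with one criterion each, $L=1$ and $\omega=0$, such that*
$$NE_\varepsilon\not\subseteq WL_t\qquad\text{for }t=\frac1{4+2\log(3/\varepsilon)}.$$

**Proof.** Let $u\in NE_\varepsilon$ and $v\in S(u)$, and use Lemma 2.6. Apply Lemma 3.1 with $z=\bar u$, $h=v-\bar u$, $\rho=1$ and $r=1$. Replacing $\bar u$ by $u$ adds at most $2NL\varepsilon$, which proves the inclusion. The assertion on well-posedness follows because $WL_0\subseteq WQ_0=NE_0$, by Minty's argument along segments [13, Proposition 3.2].

For optimality, let $S\equiv K=[0,1]^2$ and
$$P(x,y)=\sqrt{x^2+y^2+\varepsilon^2}-x-y,\qquad\lambda=\frac1{2+\log(3/\varepsilon)}.$$
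Define $c$ by $c(0)=c'(0)=0$ and $c''(y)=(y^2+\varepsilon^2)^{-1/2}$. The costs are
$$f_1=\lambda\,(P-c(y)),\qquad f_2=\lambda\,(P-c(x)).$$

The operator $A=\lambda\nabla P$ is monotone. Since $\partial_y^2P\le c''(y)$, and symmetrically in $x$, each cost is concave in the rival's strategy. Since $0\le c'\le\log(3/\varepsilon)$, we may take $L=1$.

We have $P(0,0)=\varepsilon$, and $P>0$ on both axes. Hence $0\in NE_\varepsilon$. However, for $v=(1,1)$,
$$\langle Av,0-v\rangle\ge(2-\sqrt2)\lambda>\lambda/2.\qquad∎$$

Lemma 3.1 also applies to coercive operators on unbounded sets.

**Proposition 3.5.** *Let the $K_i$ be nonempty closed convex subsets of reflexive spaces, and let $S\equiv K$. Suppose that, for some constants $c,\mu>0$:*

*i) (H2) holds on $K\cap\{\|u\|\le R\}$ with $L=c(1+R)$, for every $R$;*

*ii) the costs are semiconcave in the rivals' strategies with $\omega(t)=ct$;*

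*iii) every component of $\langle Au-Av,u-v\rangle$ is at least $\mu\|u-v\|^2$.*

*Then the game and (WVQ) are well-posed.*

**Proof.** For weights $\xi$, let $A_\xi=(b_i)_i$. By (R2), the variational inequality for $A_\xi$ on $K$ has a solution $u_\xi$. This point is an equilibrium.

Let $u^n\in NE_{\varepsilon_n}$, with $0<\varepsilon_n<1$ and $\varepsilon_n\to0$. By (R1), there are weights $\xi^n$ for which no deviation from $u^n$ lowers the deviator's weighted cost by more than $\varepsilon_n$. Along a subsequence, $\xi^n\to\xi$. Put $h^n=u_\xi-u^n$ and $\rho_n=1+\|h^n\|$.

The proof of Lemma 3.1 uses only the product of the segments $[u^n_i,(u_\xi)_i]$, on which $L=O(\rho_n)$. With $\sigma=\varepsilon_n$, it gives points $w^n=u^n+r_nh^n$, where $r_n\to0$, such that
$$\langle A_{\xi^n}w^n,h^n\rangle\ge-o(\rho_n^2).$$
By i), the same estimate holds for $A_\xi$. On the other hand, iii) and the definition of $u_\xi$ give
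$$\langle A_\xi w^n,h^n\rangle\le-\mu(1-r_n)\|h^n\|^2.$$
Thus $\|h^n\|=o(1+\|h^n\|)$, and $u^n\to u_\xi$. The game is therefore well-posed. So is (WVQ), since for $S\equiv K$ convexity gives $WQ_t\subseteq NE_t$, and $WQ_0=NE_0$. ∎

## 4. Ill-posed Games with Well-posed Inequalities

Throughout this section $S\equiv K$, the spaces are Hilbert spaces with norm $|\cdot|$, and the costs are of class $C^1$.

We first show that semiconcavity cannot be omitted. A nonsmooth convex function may have coordinatewise minima that are not minima (see, for example, [21]). The next two examples reproduce this phenomenon asymptotically. Here $(e_n)$ is the standard basis of $\ell_2$.

**Example 4.1** (one noncompact strategy set). Let $K_1$ be the unit ball of $\ell_2$ and $K_2=[0,1]$. Take convex $C^1$ functions $\theta_n$ that vanish on $]-\infty,0]$ and satisfy $0\le\theta_n'\le1$ and $\theta_n(t)\ge t-1/n$. Both players minimize
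$$P(x,y)=(1-y)^2+\big((|x|^2+y-1)_+\big)^2+\sum_n\theta_n(4x_n+2y-3).$$
The $n$-th term vanishes unless $x_n>1/4$. So the sum is locally finite and has at most 16 nonzero terms at each point. Thus $P$ is convex, Lipschitz and $C^1$ on $K$, and $A=\nabla P$ is monotone.

We have $P\ge0=P(0,1)$. If $(x,y)\in WQ_t$, convexity gives $P(x,y)\le t$, so $(x,y)\to(0,1)$ as $t\to0$. Hence (WVQ) is well-posed.

At $u^n=(\frac34e_n,0)$, on the other hand, we have
$$P(u^n)=1,\qquad P(x,0)\ge1,\qquad P(\tfrac34e_n,y)\ge(1-y)^2+2y-\tfrac1n\ge1-\tfrac1n.$$
So $u^n\in NE_{1/n}$, and the game is not well-posed.

**Example 4.2** (a strongly monotone operator). Let $K_1=K_2$ be the unit ball of $\ell_2$, and put
$$\varphi(s,t)=\max\{0,\ 3s-t-\tfrac12,\ 3t-s-\tfrac12\}.$$
Let $\varphi_n$ be mollifications of $\varphi$ with radii at most $1/20$ and tending to $0$. They are convex, nonnegative and uniformly Lipschitz, and they vanish on the disc of radius $1/10$. Both players minimize
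$$P(x,y)=|x|^2+|y|^2+\sum_n\varphi_n(x_n,y_n).$$
This function is smooth, strongly convex and Lipschitz on $K$, and $\nabla P(0)=0$. Testing with $v=0$ and $v=u/2$, respectively, shows that (WVQ) and (WVL) are well-posed.

Let $u^n=(e_n/2,e_n/2)$. Then $P(u^n)\to1$. Moreover, uniformly in $x$,
$$P(x,e_n/2)\ge x_n^2+\tfrac14+(1-x_n)-o(1)\ge1-o(1),$$
and symmetrically for the second player. So $(u^n)$ is approximating for the game and has no convergent subsequence.

It is harder to show that monotonicity cannot be omitted, because Theorem 3.2 excludes a local counterexample in any fixed finite dimension. We construct games of growing dimension in which a tiny incentive is passed from one scale to the next by a weighted shift.

**Lemma 4.3.** *Let $\eta=1/200$. For every $n\ge1$ there are $C^1$ functions $G_n,\widetilde G_n$ on $\mathbb R^{n+1}\times\mathbb R^{n+1}$ with the following properties:*

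*a) they are convex in the first variable and concave in the second, and their partial gradients have norm at most $5$;*

*b) $G_n(\cdot,0)\ge0$, $\widetilde G_n(\cdot,0)\ge0$, $G_n(0,0)\le8^{-n}$ and $\widetilde G_n(0,0)=0$;*

*c) there is no pair $(x,y)$ such that $|\nabla_xG_n(x,y)|$, $|\nabla_y\widetilde G_n(y,x)|$ and $|y|$ are all at most $\eta$.*

**Proof.** Index the coordinates by $0,\dots,n$, and let $D=\operatorname{diag}(8^{-j})$. For a matrix $T$, a vector $c$ and a radius $R$, define
$$\Gamma(x,y)=\max_{|p|\le1}\ \min_{|q|\le R}\Big\{\langle p,x-D(Tq+c)\rangle-\tfrac12\langle Dp,p\rangle+\tfrac12\langle Dq,q\rangle-\langle q,y\rangle\Big\}.$$
The expression in braces is strictly concave in $p$ and strictly convex in $q$. Its saddle point $(p,q)$ is therefore unique and depends continuously on $(x,y)$. It follows that $\Gamma$ is convex-concave and $C^1$, with $\nabla_x\Gamma=p$ and $\nabla_y\Gamma=-q$. The choices $p=0$ and $q=0$ give $\Gamma(\cdot,0)\ge0$ and $\Gamma(0,0)\le|Dc|$.

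When $|p|<1$, the optimality conditions read
$$x=D(Tq+c+p),\qquad(D+\nu)q=y+T^*Dp,\tag{6}$$
where $\nu\ge0$, and $\nu=0$ if $|q|<R$.

Define $G_n$ by taking $R=1$, $c=(0,\dots,0,\frac12)$ and $(Tq)_j=4q_{j+1}$, with $q_{n+1}=0$. Define $\widetilde G_n$ by taking $R=5$, $c=0$ and the identity matrix. Then a) and b) hold. From now on, $T$ and $c$ are those of $G_n$.

Suppose that $(x,y)$ violates c). Let $(p,q)$ and $(p',q')$ be the saddle points for $G_n(x,y)$ and $\widetilde G_n(y,x)$, so that $|p|,|p'|\le\eta$. By (6),
$$y=D(q'+p'),\qquad(D+\nu')q'=x+Dp'=D(Tq+c+p+p').$$
Thus $|q'|\le4+\frac12+2\eta<5$, and so $\nu'=0$. Consequently,
$$y=D(Tq+c+p+2p').\tag{7}$$
Put $d=p+2p'+D^{-1}T^*Dp$ and $a=c+d$. Since $\|D^{-1}T^*D\|=32$, we have $|d|\le35\eta$. The second equation of (6) becomes
$$(1+\nu8^j)\,q_j=4q_{j+1}+a_j,\qquad0\le j\le n.\tag{8}$$
The coordinate $0$ of (7) gives $|q_1|\le\eta$. Then (8) gives $|q_0|\le39\eta$.

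Choose $k\in\{1,\dots,n\}$ such that $\nu8^{j-1}\le1$ for $2\le j\le k$ and $\nu8^{j-1}>1$ for $k<j\le n$. From (8),
$$|q_j|\le\tfrac12|q_{j-1}|+\tfrac14|a_{j-1}|\quad(2\le j\le k),\qquad|q_j|\le\tfrac12|q_{j+1}|+\tfrac14|a_j|\quad(k<j\le n).$$
Taking Euclidean norms, we obtain
$$|(q_1,\dots,q_k)|\le2\eta+\tfrac12|(a_1,\dots,a_{k-1})|,\qquad|(q_{k+1},\dots,q_n)|\le\tfrac12|a|.\tag{9}$$
Hence $|q|\le41\eta+|a|\le\frac12+76\eta<1$. This forces $\nu=0$ and $k=n$.

Since $a_j=d_j$ for $j<n$, (9) now gives $|q_n|\le20\eta=0.1$. But (8) gives $q_n=\frac12+d_n>0.3$, a contradiction. ∎

**Theorem 4.4.** *There is a two-person zero-sum game with two criteria, played on two balls of a separable Hilbert space, with the following properties. Both criteria are convex-concave, Lipschitz and $C^1$. The problem (WVQ) has a unique solution and is well-posed. The game is not well-posed.*

**Proof.** *Construction.* Let $H$ be the Hilbert sum of the blocks $\mathbb R\times\mathbb R^{n+1}$, $n\ge1$. Both strategy sets are the closed ball of radius $2$ in $H$. The two strategies are now written $u$ and $v$, with blocks $u_n=(\alpha_n,x_n)$ and $v_n=(\beta_n,y_n)$.

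Take a smooth function $\chi:\mathbb R\to[0,1]$, equal to $0$ on $]-\infty,\frac14]$ and to $1$ on $[\frac12,\infty[$. Omitting the index on the variables, put
$$w=(\beta-1)^2+|y|^2,\qquad\pi=\frac\beta{1+w},\qquad\rho=\max\{|\alpha|,|\beta|\},$$
$$\varphi_n=\tfrac12(\alpha-\pi)^2+\tfrac12|x|^2+\chi(\beta)\big(G_n(x,y)-\tfrac12|x|^2\big),$$
$$\psi_n=\tfrac12(\beta-\alpha)^2+\tfrac12|y|^2+\chi(\alpha)\big(\widetilde G_n(y,x)-\tfrac12|y|^2\big).$$
Let $\Phi=\sum\varphi_n$ and $\Psi=\sum\psi_n$.

The terms without $\chi$ vanish at the origin together with their gradients, and their second derivatives are bounded on the ball uniformly in $n$. The terms with $\chi$ form locally finite sums with at most 64 nonzero terms. Hence $\Phi$ and $\Psi$ are $C^1$ and have bounded gradients. Moreover, $\Phi$ is convex in $u$ and $\Psi$ is convex in $v$.

There is a constant $c_0\ge1$, independent of $n$, such that on the ball
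$$|\nabla_{v_n}\varphi_n|\le c_0\rho,\qquad|\nabla_{u_n}\psi_n|\le c_0\rho,\tag{10}$$
and such that $\varphi_n-c_0|v_n|^2$ is concave in $v_n$ and $\psi_n-c_0|u_n|^2$ is concave in $u_n$.

Indeed, (10) follows from $|\pi|\le|\beta|$ and from the fact that the terms with $\chi$ vanish unless $\rho>1/4$. For concavity, the only terms to check are $\chi G_n$ and $\chi\widetilde G_n$. Since $\chi\ge0$ and $G_n$ is concave in $y$,
$$\chi(\beta')G_n(x,y')\le\chi(\beta')\big[G_n(x,y)+\langle\nabla_yG_n(x,y),y'-y\rangle\big].$$
The right side exceeds the first-order expansion of $\chi G_n$ at $(\beta,y)$ by at most a uniform multiple of $|\beta'-\beta|^2+|y'-y|^2$. The same argument applies to $\widetilde G_n$.

With $\Lambda=2c_0$, the two criteria are
$$F_1=\Phi-\Lambda|v|^2,\qquad F_2=-\Psi+\Lambda|u|^2.$$
Both are convex in $u$ and concave in $v$. Player 1 minimizes $(F_1,F_2)$ and player 2 maximizes it. The origin is an equilibrium, because $\Phi(u,0)=\frac12|u|^2$ and $\Psi(0,v)=\frac12|v|^2$.

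*The game is not well-posed.* Let $u^n=v^n$ be equal to $(1,0)$ in the $n$-th block and to zero elsewhere. By Lemma 4.3 b),
$$\Phi(\cdot,v^n)\ge0,\quad\Phi(u^n,v^n)\le8^{-n},\qquad\Psi(u^n,\cdot)\ge0=\Psi(u^n,v^n).$$
So player 1 cannot lower $F_1$ by more than $8^{-n}$, and player 2 cannot raise $F_2$. Thus $(u^n,v^n)$ is an approximating sequence with no convergent subsequence.

*The inequality is well-posed.* Let $(u,v)\in WQ_t$. By (R1), there is $s\in[0,1]$ such that $P=(1-s)\nabla_uF_1+s\nabla_uF_2$ satisfies $\langle P,u\rangle+2|P|\le t$. Hence
$$\big|P+\tfrac12|P|u\big|^2\le|P|\,(2|P|+\langle P,u\rangle)\le|P|\,t.$$
With $\lambda=2s\Lambda+\frac12|P|$, this says that
$$|(1-s)\nabla_u\Phi-s\nabla_u\Psi+\lambda u|=O(\sqrt t).$$
Divide by $1-s+\lambda\ge1$ and put $\theta=\lambda/(1-s+\lambda)$. Observe that $s/(1-s+\lambda)\le\theta/(4c_0)$. Use (10), and argue in the same way for player 2. We obtain $\theta,\theta'\in[0,1]$ and numbers $\epsilon_n\ge0$, with $\sum\epsilon_n^2=O(t)$, such that in every block
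$$|(1-\theta)\nabla_{u_n}\varphi_n+\theta u_n|\le\tfrac14\theta\rho+\epsilon_n,\qquad|(1-\theta')\nabla_{v_n}\psi_n+\theta'v_n|\le\tfrac14\theta'\rho+\epsilon_n.\tag{11}$$

Take $t$ so small that all $\epsilon_n\le10^{-6}$. Fix a block and write $\epsilon=\epsilon_n$. The scalar components of (11) give
$$|\alpha-(1-\theta)\pi|\le\tfrac14\theta\rho+\epsilon,\qquad|\beta-(1-\theta')\alpha|\le\tfrac14\theta'\rho+\epsilon.\tag{12}$$
Since $|\pi|\le|\beta|\le\rho$ and $|\alpha|\le\rho$, it follows that
$$\rho-|\alpha|\ge\tfrac34\max\{\rho-|\pi|,\ \theta\rho\}-\epsilon,\qquad\rho-|\beta|\ge\tfrac34\max\{\rho-|\alpha|,\ \theta'\rho\}-\epsilon.$$
One of the two left sides is zero. Starting from that inequality and then using the other, we get in either case
$$\rho-|\pi|\le4\epsilon,\qquad\theta\rho\le4\epsilon,\qquad\theta'\rho\le4\epsilon.\tag{13}$$

Suppose that $w\le\eta^2$. Then $|y|\le\eta$ and $\beta\ge1-\eta$. By (13), $\theta,\theta'\le8\epsilon$, and by (12), $\alpha\ge\frac12$. Thus $\chi(\alpha)=\chi(\beta)=1$, and the remaining components of (11) give
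$$|\nabla_xG_n(x,y)|,\ |\nabla_y\widetilde G_n(y,x)|\le\frac{18\epsilon}{1-8\epsilon}\le\eta.$$
This contradicts Lemma 4.3 c).

Therefore $w>\eta^2$. Since $|\pi|\le\rho/(1+w)$, (13) yields
$$\rho\le4(1+\eta^{-2})\epsilon<\tfrac14.$$
Now $\chi(\alpha)=\chi(\beta)=0$, and (11) gives $|x|,|y|\le\frac14\rho+\epsilon$.

We have shown that $|u_n|+|v_n|=O(\epsilon_n)$, uniformly in $n$. Hence $|u|+|v|=O(\sqrt t)$. The origin is thus the only solution of (WVQ), and every approximating sequence converges to it. ∎

The game of Theorem 4.4 satisfies every assumption of Theorem 3.2 with $I=\{1,2\}$, except monotonicity. It also shows that Corollary 3.3 extends neither to two criteria with two noncompact strategy sets nor, in particular, to all zero-sum multicriteria games in Hilbert spaces.
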